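\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Strategyproof Multi-Item Exchange Under\\ Nearly Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-item exchange under arbitrary public feasibility constraints, where each agent either makes an acceptable trade or keeps her endowment. Aziz showed that weakly consistent mechanisms are strategyproof if agents are exactly indifferent among acceptable trades. We let each of $n$ agents have private utilities in $[1,1+\eps]$ for up to $\Delta$ acceptable trades. For mechanisms that read only the lists of acceptable trades, we give a consistency condition that is necessary and sufficient for strategyproofness in expectation. For $0<\eps\le1$ and every constraint, we design such a mechanism that satisfies in expectation at least a fraction $e^{-\kappa-2\sqrt\kappa}$ of the optimal number of agents, where $\kappa=\eps n\ln\Delta$. Over worst-case constraints and all mechanisms, the fraction can tend to one only if $\kappa\to0$, and our exponent is optimal up to a constant factor once $\kappa\ge\max\{64/n^2,4/\Delta\}$. If any agent can be withdrawn by cancelling at most $k$ trades, as in kidney exchange with cycles of length at most $k$, we obtain the fraction $1-k\sqrt{2\eps\ln\Delta}$ for any number of agents.
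\end{abstract}

\section{Introduction}

Organ exchanges and barter platforms reallocate indivisible resources without payments. They work under many constraints, such as limits on cycle lengths and regional quotas, and they depend on participants to reveal which trades they would accept. The main incentive guarantee at this level of generality is due to \citet{Aziz19}. Under dichotomous preferences, every weakly consistent and strongly individually rational mechanism is strategyproof. In particular, the number of satisfied agents can be maximized truthfully under any constraint.

This guarantee needs exact indifference among acceptable trades. A patient who likes one compatible kidney slightly more than another may gain by declaring the second one unacceptable. Under a rule that always maximizes the number of satisfied agents, an arbitrarily small preference can make this profitable. We ask how much of the positive result survives when such preferences are present and private.

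We consider $\eps$-dichotomous preferences: an agent accepts at most $\Delta$ trades and values each of them between $1$ and $1+\eps$, while keeping her endowment is worth $0$. The constraint is public, and an agent who makes no acceptable trade keeps exactly her endowment. Mechanisms may be randomized. Truth-telling must maximize expected utility exactly, whatever the others report.

Our first contribution is a condition called \emph{$\eps$-consistency}. It is necessary and sufficient for strategyproofness among mechanisms that read only lists of acceptable trades. For $\eps=0$ it follows from weak consistency, so in our model it extends Aziz's theorem to lotteries and to every $\eps$, and supplies a converse.

Our main contribution is to determine what strategyproof mechanisms can achieve for $0<\eps\le1$. Let $\kappa=\eps n\ln\Delta$, where $n$ is the number of agents. For every constraint, we give an $\eps$-consistent mechanism whose expected number of satisfied agents is at least $e^{-\kappa-2\sqrt\kappa}$ times the optimum. We then prove impossibility results that also cover mechanisms which ask for utilities. They show that near-optimality under all constraints is possible exactly when $\kappa\to0$, and that the exponent is tight up to a constant factor when $\kappa\ge\max\{64/n^2,4/\Delta\}$. For constraints under which a withdrawal cancels at most $k$ trades, a second mechanism achieves $1-k\sqrt{2\eps\ln\Delta}$. Thus kidney exchange with bounded cycles remains strategyproof and nearly optimal for $\eps=o(1/\log n)$.

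\section{Related Work}

For dichotomous preferences, \citet{RSU05} proved that priority mechanisms for pairwise kidney exchange are strategyproof. \citet{Hat05} allowed general constraints by means of a consistency condition, \citet{LT15} treated lung exchange, and \citet{Aziz19} covered multi-item exchange. \citet{ES24} use a related sufficient condition, independence of non-partaking agents, for agents who can only shorten their lists. A seminar abstract announces a characterization of efficient, incentive compatible and individually rational mechanisms for pairwise dichotomous exchange \citep{Keio25}. \citet{SV26} obtain weak group strategyproofness and Pareto optimality in fair division with Boolean valuations.

Some work on exchange relaxes indifference in a particular way. \citet{ES24} let utility depend on cycle length through a public function shared by all agents. With cycles of length at most $k\ge3$, discounting the longest cycles by a factor $1+\eps$ already prevents deterministic truthful mechanisms from beating the approximation ratio $k/(1+\eps)$. \citet{CGHZ26} consider patients who prefer to enrol one donor instead of two, and restore truthfulness and near-optimal welfare by randomization. In our model each agent ranks her acceptable trades privately and in any order.

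The notion of $\eps$-dichotomous valuations comes from \citet{BEF21}, whose question is the closest to ours. They allocate $m$ unowned items to agents with additive valuations, and give a fair, nearly optimal and truthful-in-expectation mechanism for $\eps<1/(nm^3)$. Their setting has no endowments or side constraints, so one agent's refusal cannot cancel the trades of others. \citet{MS21} also study strategyproofness on restricted sets of utilities, for random assignment.

We borrow three general ideas. Optimizing with exponential noise or exponential weights is standard \citep{KV05,MT07}. Discarding resources or probability to obtain truthfulness without money appears in \citet{CGG13} and \citet{FTZ15}. Manipulation by declaring outcomes unacceptable underlies classical impossibility theorems such as that of \citet{Son99}. Our impossibility proofs quantify this manipulation and iterate it.

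\section{Model and Concepts}

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents with disjoint endowments of items. A \emph{trade} of an agent specifies the items she gives and the items she receives. Agent $i$ has a finite set $T_i$ of possible trades, and $0$ stands for keeping her endowment. An \emph{allocation} is a vector $x$ with $x_i\in T_i\cup\{0\}$. We write $|x|$ for the number of agents with $x_i\ne0$. A \emph{constraint} $\rho$ is any public set of physically possible allocations that contains the all-zero allocation.

Fix public parameters $\eps\in[0,1]$ and an integer $\Delta\ge2$. The private \emph{type} of agent $i$ consists of a \emph{list} $A_i\subseteq T_i$ of at most $\Delta$ acceptable trades and a utility function with
\[
u_i(0)=0,\qquad u_i(t)\in[1,1+\eps]\ \text{ for }t\in A_i,\qquad u_i(t)\le0\ \text{ for }t\in T_i\setminus A_i.
\]
Taking $\Delta\ge\max_i|T_i|$ leaves the lists unrestricted. An allocation $x\in\rho$ is \emph{admissible} if $x_i\in A_i\cup\{0\}$ for all $i$. It \emph{satisfies} the agents who trade. Let $\OPT$ be the largest value of $|x|$ over admissible $x$.

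\begin{example}
Agent 1 owns $a_1,a_2$ and agent 2 owns $b_1,b_2$. Both accept swapping $a_1$ for $b_1$, and both accept swapping $a_2$ for $b_2$ instead. Agent 1 values the two swaps at $1+\eps$ and $1$. Agent 2 values them at $1$ and $1+\eps$. If a mechanism trades whenever it can, either agent secures her favourite swap by listing only that swap. For $\eps>0$, at least one of them gains by doing so.
\end{example}

\paragraph{The Generality of the Model}
In the model of \citet{Aziz19}, an agent reports an endowment and a set of target bundles. Such a report determines a list: the trades that use only declared items and leave her with a declared target. Hiding items and misreporting targets are therefore both ways of reporting another list. We adopt two conventions. First, an unsatisfied agent keeps exactly her endowment, as in Aziz's trichotomous reading of strong individual rationality. Second, no agent is satisfied without trading; an altruistic donor is treated as wanting a dummy item.

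Our positive results use nothing about trades beyond the definitions above. A trade may therefore record further details that matter to the agent, such as the length of her cycle.

\paragraph{Mechanisms}
A mechanism maps reported types to a lottery over allocations that are admissible for the reported lists. Thus every mechanism in this paper is \emph{strongly individually rational (S-IR)} in every realization. It is \emph{list-based} if the lottery depends only on the lists. It is \emph{strategyproof} if, whatever the others report, no agent can raise her expected utility by reporting another type. Reports may both omit acceptable trades and add unacceptable ones. A mechanism has \emph{guarantee} $\gamma$ if its outcome satisfies $\E|x|\ge\gamma\,\OPT$ at every profile. It then also obtains a fraction $\gamma/(1+\eps)$ of the largest total utility of an admissible allocation.

\section{$\eps$-consistency is equivalent to strategyproofness}

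Consider a list-based mechanism. Fix an agent and the lists of the others, and let $p_A(t)$ be the probability that she makes trade $t$ when she reports $A$. For $B\subseteq A$, define
\[
G(A,B)=\sum_{t\in B}\bigl(p_B(t)-p_A(t)\bigr)^+,\qquad
L(A,B)=\sum_{t\in B}\bigl(p_A(t)-p_B(t)\bigr)^+,
\]
where $y^+=\max\{y,0\}$. These are the probability gained and the probability lost by the trades in $B$ when the list shrinks from $A$ to $B$. The mechanism is \emph{$\eps$-consistent} if, for every agent, all lists of the others and every list $A$,
\begin{align}
(1+\eps)\,L(A,B)&\le G(A,B) &&\text{for all }B\subseteq A,\tag{C1}\\
(1+\eps)\,G(A,B)&\le L(A,B)+p_A(t)&&\text{for all }t\in A\text{ and }B=A\setminus\{t\}.\tag{C2}
\end{align}
Our mechanisms will have $L=0$. The condition then says that when an agent withdraws a trade, her other trades inherit at most a fraction $1/(1+\eps)$ of its probability.

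\begin{theorem}\label{th:char}
Under any constraint, a list-based mechanism is strategyproof if and only if it is $\eps$-consistent.
\end{theorem}

\begin{proof}
Suppose an agent with list $B$ reports $A\supseteq B$. Her gain is largest when she has utility $1+\eps$ on the trades of $B$ whose probability rises, $1$ on the rest of $B$, and $0$ outside $B$. It then equals $(1+\eps)L(A,B)-G(A,B)$. Likewise, if an agent with list $A$ reports $B=A\setminus\{t\}$, her largest possible gain is $(1+\eps)G(A,B)-L(A,B)-p_A(t)$. Hence strategyproofness implies (C1) and (C2).

Conversely, assume both conditions. Let an agent of type $(A,u)$ report $A'$, and put $B=A\cap A'$. Then
\[
\sum_{t\in A'}u(t)p_{A'}(t)\le\sum_{t\in B}u(t)p_{A'}(t)\le\sum_{t\in B}u(t)p_B(t)\le\sum_{t\in A}u(t)p_A(t).
\]
The first inequality holds because $u\le0$ outside $A$. The second follows from (C1) for $B\subseteq A'$. For the third, add the trades of $A\setminus B$ to $B$ one at a time and apply (C2) at each step.
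\end{proof}

For a deterministic mechanism and $\eps=0$, the conditions take a simple form. An agent who shortens her list but keeps her assigned trade on it stays satisfied (C1), and an unsatisfied agent who shortens her list stays unsatisfied (C2). Nothing is required of the other agents.

Weak consistency asks for more. In our notation it implies that if lists shrink and some allocation satisfying the same agents as the chosen one remains admissible, then the whole set of satisfied agents is unchanged.

\begin{corollary}[\citealp{Aziz19}, Theorem 1]
For $\eps=0$, every weakly consistent deterministic list-based mechanism is strategyproof.
\end{corollary}

\begin{proof}
In both situations described above, the chosen allocation remains admissible. Weak consistency therefore preserves the agent's status, and Theorem~\ref{th:char} applies.
\end{proof}

\section{Constrained Noisy Mechanisms}

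From now on $0<\eps\le1$ and $\kappa=\eps n\ln\Delta$. We present three $\eps$-consistent mechanisms. They use the same noise, and they break ties by a fixed order on $\rho$.

For each agent $i$, independently draw $\Delta$ independent exponential variables $\xi_{i,1},\dots,\xi_{i,\Delta}$ of mean one. Give her listed trades distinct indices $j(t)$, following a fixed order on $T_i$. The \emph{penalty} of a listed trade is
\[
z_i(t)=\max_{1\le j\le\Delta}\xi_{i,j}-\xi_{i,j(t)}\ \ge\ 0.
\]
The maximum includes unused indices, so the joint law of the penalties of any set of listed trades does not depend on what else is listed. Also
\begin{equation}\label{eq:mean}
\E z_i(t)=\tfrac12+\tfrac13+\dots+\tfrac1\Delta\le\ln\Delta.
\end{equation}

Call a list-based mechanism \emph{score-based} if the following holds for every agent $i$. Fix the lists of the other agents and the random variables drawn for them, and denote these data by $\omega$. Then for each $t\in T_i$ there is a function $f_t:[0,\infty)\to[-\infty,0]$, determined by $\omega$, such that:
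\begin{enumerate}
\item[(S1)] $f_t$ is non-increasing and takes finitely many values.
\item[(S2)] Give each listed trade the \emph{score} $f_t(z_i(t))-z_i(t)$, and let $s$ be the highest score. Almost surely, given $\omega$ and her penalties, agent $i$ makes the trade with score $s$ with probability $e^{\eps s}$, and otherwise does not trade.
\end{enumerate}
Here $e^{-\infty}=0$, and $s=-\infty$ for an empty list. Finite scores are almost surely distinct, because the difference of two of her penalties has a density.

The next lemma is the main step. The noise leaves a gap between the best two scores, so withdrawing the best trade lowers the probability of trading. On average this loss offsets any gain in utility.

\begin{lemma}\label{lem:score}
Every score-based mechanism is $\eps$-consistent.
\end{lemma}

\begin{proof}
Fix agent $i$, the other lists, and lists $B\subseteq A$. We may use the same penalties for the trades of $B$ under both reports. A trade of $B$ with the highest score in $A$ also has the highest score in $B$. Hence $p_B\ge p_A$ on $B$. So $L(A,B)=0$ and (C1) holds.

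Now let $B=A\setminus\{t\}$. Write $s$ for the score of $t$ and $s'$ for the highest score in $B$. By (S2),
\begin{equation}\label{eq:diff}
p_A(t)-(1+\eps)G(A,B)=\E\Bigl[\bigl(e^{\eps s}-(1+\eps)e^{\eps s'}\bigr)\mathbf 1_{\{s>s'\}}\Bigr].
\end{equation}
Condition on $\omega$ and on all of $i$'s exponential variables except $y=\xi_{i,j(t)}$. Let $\bar\xi$ be the largest of those $\Delta-1$ variables. The penalty of $t$ is $(\bar\xi-y)^+$. The penalty of each trade in $B$ is a constant plus $(y-\bar\xi)^+$. If $y$ increases by $h\ge0$, the former falls by some $h_1\in[0,h]$ and each of the latter rises by $h-h_1$. By (S1),
\[
s(y+h)\ge s(y)+h_1,\qquad s'(y+h)\le s'(y)-(h-h_1).
\]
So $s$ is non-decreasing, and $s(y)>s'(y)$ implies $s'(y+h)<s(y+h)-h$.

It follows that $\{y\ge0:s(y)>s'(y)\}$ is empty or is a half-line. If it is empty, the conditional expectation in \eqref{eq:diff} is zero. Otherwise let $y_0$ be its left endpoint. Applying the last implication at points decreasing to $y_0$ gives $s'(y_0+h)\le s(y_0+h)-h$ for all $h>0$. The conditional expectation is therefore at least
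\[
e^{-y_0}\int_0^\infty e^{\eps s(y_0+h)}\,\varphi(h)\,e^{-h}\,dh,
\qquad\text{where }\varphi(h)=1-(1+\eps)e^{-\eps h}.
\]
The function $\varphi$ is negative below $h_0=\ln(1+\eps)/\eps$ and positive above it. Since $s$ is non-decreasing, replacing $s(y_0+h)$ by the constant $s(y_0+h_0)$ cannot increase the integrand. The resulting integral is zero, because $\int_0^\infty\varphi(h)e^{-h}\,dh=0$. Thus \eqref{eq:diff} is non-negative, which is (C2).
\end{proof}

The \emph{constrained noisy utilitarian (CNU)} mechanism applies to every constraint. It has a parameter $\beta>0$ and finds an admissible allocation $\hat x$ that maximizes
\[
W(x)=\sum_{i:\,x_i\ne0}\bigl(\beta-z_i(x_i)\bigr).
\]
Note that $0\le W(\hat x)\le\beta n$. It carries out $\hat x$ with probability $e^{-\eps(\beta n-W(\hat x))}$. Otherwise nobody trades.

\begin{theorem}\label{th:cnu}
For every constraint, CNU is strategyproof. With $\beta=(1+1/\sqrt\kappa)\ln\Delta$ it has guarantee
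\[
\frac{e^{-\kappa-\sqrt\kappa}}{1+\sqrt\kappa}\ \ge\ e^{-\kappa-2\sqrt\kappa}.
\]
\end{theorem}

\begin{proof}
Fix $i$ and $\omega$. For $t\in T_i\cup\{0\}$, consider the allocations in $\rho$ that have $x_i=t$ and respect the other agents' lists. If there are any, let $x^t$ be the one in which the other agents contribute the most weight, with ties broken by the fixed order, and let $m_t$ be that weight. The allocation $x^0$ always exists.

Call $t\in T_i$ \emph{viable at $z$} if $x^t$ exists and, with weight $m_t+\beta-z$, is preferred to $x^0$ with weight $m_0$ under the tie-breaking rule. Lowering $z$ preserves viability. Put $f_t(z)=m_t+\beta-\beta n\le0$ if $t$ is viable at $z$, and $f_t(z)=-\infty$ otherwise. Then (S1) holds.

If no listed trade is viable at its penalty, then $\hat x=x^0$. Otherwise $\hat x=x^t$ for the listed trade $t$ of highest score $s$, and $s=W(\hat x)-\beta n$. So (S2) holds. Lemma~\ref{lem:score} and Theorem~\ref{th:char} give strategyproofness.

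Let $x^*$ be admissible with $|x^*|=\OPT$. We have $\beta|\hat x|\ge W(\hat x)\ge W(x^*)$, and $\hat x$ is always carried out with probability at least $e^{-\eps\beta n}$. By \eqref{eq:mean}, the expected number of satisfied agents is at least
\[
e^{-\eps\beta n}\Bigl(1-\frac{\ln\Delta}{\beta}\Bigr)\OPT.
\]
Substituting $\beta$ gives the claim.
\end{proof}

The dependence on $n$ disappears when withdrawals have limited effects. Call $\rho$ \emph{$k$-local} if, for every $x\in\rho$ and every $i$ with $x_i\ne0$, one can cancel the trades of at most $k$ agents, including $i$, and obtain an allocation in $\rho$.

For such constraints, the \emph{constrained noisy reserve (CNR)} mechanism draws a further independent exponential variable $\eta_i$ of mean one for each agent. Her \emph{reserve} is $\theta_i=(k\beta-\eta_i/\eps)^+$. Its only atom is at zero, and
\begin{equation}\label{eq:reserve}
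\Pr[\theta_i\le\mu]=e^{\eps(\mu-k\beta)}\qquad\text{for }0\le\mu\le k\beta.
\end{equation}
CNR always carries out an admissible allocation $\hat x$ that maximizes
\[
W(x)=\sum_{i:\,x_i\ne0}\bigl(\beta-z_i(x_i)-\theta_i\bigr).
\]

\begin{theorem}\label{th:cnr}
For every $k$-local constraint, CNR is strategyproof. With $\beta=k^{-1}\sqrt{2\ln\Delta/\eps}$ it has guarantee $1-k\sqrt{2\eps\ln\Delta}$.
\end{theorem}

\begin{proof}
Fix $i$ and $\omega$, which now includes the other agents' reserves. Define $x^t$, $m_t$ and viability as in the previous proof, using the new weights and setting $\theta_i=0$. Locality lets us remove $i$ from $x^t$ by cancelling at most $k-1$ other trades, each of weight at most $\beta$. The result respects the other lists, so $m_0\ge m_t-(k-1)\beta$. Put
\[
f_t(z)=m_t+\beta-m_0-k\beta\le0
\]
if $t$ is viable at $z$, and $f_t(z)=-\infty$ otherwise. Then (S1) holds.

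A trade that is not viable is never chosen. The reserve lowers the weight of all of $i$'s trades equally, so she can only get the viable listed trade $t$ of highest score $s$. Its margin over $x^0$ before her reserve is subtracted is
\[
\mu=m_t+\beta-z_i(t)-m_0=s+k\beta\in[0,k\beta].
\]
She gets $t$ if $\theta_i<\mu$, and not if $\theta_i>\mu$. Equality has positive probability only when $\mu=0$, and then viability means that the tie favours $t$. By \eqref{eq:reserve} she gets $t$ with probability $e^{\eps s}$. So CNR is score-based and hence strategyproof.

Finally,
\[
\E\theta_i=\int_0^{k\beta}\bigl(1-e^{\eps(\mu-k\beta)}\bigr)\,d\mu\le\frac{\eps k^2\beta^2}{2}.
\]
Since $\beta|\hat x|\ge W(\hat x)\ge W(x^*)$ for an optimal $x^*$, the guarantee is at least $1-(\ln\Delta)/\beta-\eps k^2\beta/2$. Substituting $\beta$ gives the claim.
\end{proof}

\begin{corollary}
Consider kidney exchange among $n$ patient--donor pairs with cycles of length at most $k$ and any upper quotas on sets of transplants. There is a strategyproof mechanism with guarantee $1-k\sqrt{2\eps\ln n}$.
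\end{corollary}

\begin{proof}
Cancelling a cycle preserves upper quotas, so the constraint is $k$-local. A trade is determined by the kidney received, so we may take $\Delta=n$ in Theorem~\ref{th:cnr}.
\end{proof}

CNU and CNR each solve one weighted clearing problem. For pairwise kidney exchange without quotas this is a maximum weight matching problem, but in general it is NP-hard \citep{ABS07}. Our third mechanism needs only sorting.

Call $\rho$ a \emph{$k$-packing} constraint if there is a family of allocations, called \emph{exchanges}, each with at most $k$ trading agents, such that $\rho$ consists of all combinations of exchanges with disjoint sets of trading agents. Such a constraint is $k$-local. The \emph{cost} of an admissible exchange $c$ is $Z(c)=\sum_{i:\,c_i\neq0}z_i(c_i)$.

The \emph{constrained noisy greedy (CNG)} mechanism draws one further independent exponential variable $\eta$ of mean one. It scans the admissible exchanges in order of increasing cost, stopping when the cost exceeds $\eta/\eps$. It accepts each scanned exchange that is disjoint from those already accepted.

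\begin{theorem}\label{th:cng}
For every $k$-packing constraint, CNG is strategyproof and has guarantee $\Delta^{-\eps k}/k$.
\end{theorem}

\begin{proof}
Fix $i$ and $\omega$. The \emph{reference scan} omits all exchanges involving $i$ and never stops early. It is determined by $\omega$. Consider an exchange $c$ with $c_i=t$ that respects the other lists. Call $c$ \emph{open at $z$} if, when $z_i(t)=z$, the reference scan uses none of its agents before the position of $c$ in the order. Lowering $z$ keeps $c$ open. Let $-f_t(z)$ be the least total penalty of the agents other than $i$ in such an open exchange, with $f_t(z)=-\infty$ if there is none. Then (S1) holds.

Unless it stops first, the actual scan agrees with the reference scan until it meets the first open admissible exchange involving $i$, which it accepts. That exchange uses her trade of highest score $s$ and has cost $-s$. It is reached with probability $\Pr[\eta\ge-\eps s]=e^{\eps s}$. So CNG is score-based and hence strategyproof.

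An optimal allocation consists of at least $\OPT/k$ disjoint non-empty admissible exchanges. By Jensen's inequality and \eqref{eq:mean}, each such exchange $c$ is scanned with probability $\E e^{-\eps Z(c)}\ge\Delta^{-\eps k}$. If $c$ is scanned, at least one of its agents trades.
\end{proof}

\section{Impossibility Results}

Our mechanisms sometimes forgo trade. We now show that this cannot be avoided. Except for Theorem~\ref{th:kidney}, the results in this section cover all mechanisms, including those that use reported utilities.

We use a market with integer parameters $r,J,q\ge1$ and an even integer $g\ge0$, where $J2^q\le\Delta$ and $2r+Jg\le n$.
\begin{itemize}
\item There are $J$ \emph{levels}, each with its own $2^q$ \emph{labels}.
\item There are $r$ pairs of \emph{active} agents. Each active agent owns one item for every label. Her trade with label $\tau$ swaps her item $\tau$ for her partner's item $\tau$.
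\item There are $J$ blocks of $g$ \emph{passive} agents. Each has one trade, a swap with a fixed partner in her block, which she lists with utility $1$.
\end{itemize}
In an \emph{allocation of level $\ell$}, each active pair makes one swap with a label of level $\ell$, the blocks $1,\dots,\ell$ trade, and nobody else does. It satisfies $2r+\ell g$ agents. The constraint consists of these allocations and the all-zero allocation.

The \emph{trade probability} is the probability of a non-zero allocation. At a profile with $\OPT>0$, it is an upper bound on the guarantee. Every active agent trades in every non-zero allocation, so a strategyproof mechanism has the following property.
\begin{quote}
$(*)$ If an active agent has utility $1$ for every non-zero admissible allocation, then no report whose list is contained in hers raises the trade probability.
\end{quote}

A \emph{state of level $\ell$} is a profile given by non-empty sets $S_1,\dots,S_r$ of labels of level $\ell$. Both agents of pair $j$ list $S_j$ and all labels of lower levels, each with utility $1$.

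\begin{lemma}\label{lem:split}
Consider a strategyproof mechanism and a state of level $\ell$ with trade probability $Q$. Partition some $S_j$ into non-empty sets $S'$ and $S''$. Let $Q'$ and $Q''$ be the trade probabilities of the states in which $S_j$ is replaced by $S'$ and by $S''$. Then
\[
(2+\eps)Q\ge Q'+Q''+\eps(\pi'+\pi''),
\]
where $\pi'$ and $\pi''$ are the probabilities of choosing level $\ell$ at two profiles whose highest admissible level is $\ell$. If $\ell=1$, then also $\pi'\ge Q'$ and $\pi''\ge Q''$.
\end{lemma}

\begin{proof}
Let $a$ and $b$ be the agents of pair $j$. Keeping their lists, raise $a$'s utility to $1+\eps$ on $S'$ and $b$'s utility to $1+\eps$ on $S''$. Making these changes one at a time and applying $(*)$ shows that the new trade probability is at most $Q$. Their utilities sum to at most $2+\eps$ on every label. So their expected utilities sum to at most $(2+\eps)Q$.

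From this profile, let $a$ deviate by listing only $S'$ and the lower levels, all with utility $1$. Let $P'$ be the resulting trade probability and $\pi'$ the probability of level $\ell$. Her true expected utility is $P'+\eps\pi'$. After this deviation, $b$ has utility $1$ for every non-zero admissible allocation. If $b$ also listed only $S'$ and the lower levels with utility $1$, the trade probability would be $Q'$. Hence $P'\ge Q'$ by $(*)$. If $\ell=1$, then $\pi'=P'$.

By strategyproofness, $a$'s expected utility before deviating is at least $Q'+\eps\pi'$. Symmetrically, $b$'s is at least $Q''+\eps\pi''$. Adding these two bounds proves the lemma.
\end{proof}

\begin{theorem}\label{th:large}
For every $2\le k\le n$, there is a $k$-packing constraint under which no strategyproof mechanism has a guarantee above $\Delta^{-\eps k/24}$. For $k=n$ this bound is $e^{-\kappa/24}$.
\end{theorem}

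\begin{proof}
Take $J=1$, $g=0$, $r=\lfloor k/2\rfloor\ge k/3$ and $q=\lfloor\log_2\Delta\rfloor\ge\frac12\ln\Delta$. All non-zero allocations involve the same $2r\le k$ agents, so this is a $k$-packing constraint. By Lemma~\ref{lem:split} and $\eps\le1$,
\[
\min\{Q',Q''\}\le\frac{2+\eps}{2+2\eps}\,Q\le e^{-\eps/4}Q.
\]
Start from the state in which every $S_j$ contains all labels. Repeatedly split a set into equal halves and keep the half with the smaller trade probability. After $rq$ splits we reach a state with trade probability at most $e^{-\eps rq/4}\le\Delta^{-\eps k/24}$.
\end{proof}

In the final state, the all-zero allocation is chosen with positive probability although trade is possible. So for any $\eps>0$, already with $n=\Delta=2$, there is a constraint under which no strategyproof mechanism always returns a Pareto optimal admissible allocation, and no deterministic one has a positive guarantee.

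Theorem~\ref{th:large} accounts for the term $\kappa$ in Theorem~\ref{th:cnu}. The term $\sqrt\kappa$ arises because a nearly optimal mechanism must favour the highest admissible level. The splitting argument can then be repeated at each level.

\begin{theorem}\label{th:small}
If $\max\{64/n^2,4/\Delta\}\le\kappa\le1$, there is a constraint under which no strategyproof mechanism has a guarantee above $1-\sqrt\kappa/128$.
\end{theorem}

\begin{proof}
The assumptions give $n\ge8$ and $\Delta\ge4$. Let $J=\lceil1/\sqrt\kappa\rceil$, so that $J\le2/\sqrt\kappa\le\min\{n/4,\sqrt\Delta\}$. Take
\[
r=\Bigl\lfloor\frac n4\Bigr\rfloor\ge\frac n8,\qquad
g=2\Bigl\lfloor\frac n{4J}\Bigr\rfloor\ge\frac n{4J},\qquad
q=\bigl\lfloor\log_2\sqrt\Delta\bigr\rfloor\ge\frac{\ln\Delta}4.
\]
Then $2r+Jg\le n$, $J2^q\le\Delta$ and $\eps rq\ge\kappa/32$.

Suppose a strategyproof mechanism has guarantee $1-\lambda$ with $\lambda<\sqrt\kappa/128$. In particular, $\lambda\le1/(16J)$. Consider a profile whose highest admissible level is chosen with probability $\pi$. Every other outcome satisfies at least $g$ fewer agents. Hence $g(1-\pi)\le\lambda n$, and $\pi\ge1-4J\lambda\ge3/4$. Lemma~\ref{lem:split} now gives
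\[
Q'+Q''\le(2+\eps)Q-\tfrac32\eps\le2Q-\tfrac12\eps.
\]
So in every split, one of the two parts lowers the trade probability by at least $\eps/4$.

Start from the state of level $J$ in which all labels are listed. Make $rq$ splits into equal halves, keeping the half with the smaller trade probability each time. Every $S_j$ is now a singleton. Let the active agents delete their last label of this level, one agent at a time. By $(*)$ the trade probability does not rise. We arrive at the state of level $J-1$ in which all labels of that level are listed.

Continue in this way until the splits at level $1$ are complete. The final state has trade probability at most
\[
1-\frac{\eps Jrq}4\le1-\frac{J\kappa}{128}\le1-\frac{\sqrt\kappa}{128}<1-\lambda,
\]
which contradicts the guarantee.
\end{proof}

Let $\gamma^*(n,\Delta,\eps)$ be the supremum of the numbers $\gamma$ such that every constraint on $n$ agents admits a strategyproof mechanism with guarantee $\gamma$. We can summarize our bounds as follows.

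\begin{theorem}\label{th:main}
For all $n,\Delta\ge2$ and $0<\eps\le1$,
\[
e^{-\kappa-2\sqrt\kappa}\le\gamma^*\le e^{-\kappa/24}.
\]
Hence $\gamma^*\to1$ if and only if $\kappa\to0$, and $\gamma^*$ stays bounded away from zero if and only if $\kappa$ stays bounded. If $\kappa\ge1$ or $\kappa\ge\max\{64/n^2,4/\Delta\}$, then
\[
\frac{\kappa+\sqrt\kappa}{256}\le\ln\frac1{\gamma^*}\le2\bigl(\kappa+\sqrt\kappa\bigr).
\]
\end{theorem}

\begin{proof}
Theorems~\ref{th:cnu} and~\ref{th:large} give the first display, which implies the upper bound in the second. For the lower bound, if $\kappa\ge1$ then $\kappa/24\ge(\kappa+\sqrt\kappa)/48$. Otherwise Theorem~\ref{th:small} gives $\ln(1/\gamma^*)\ge\sqrt\kappa/128\ge(\kappa+\sqrt\kappa)/256$.
\end{proof}

Similarly, for fixed $k\ge2$, Theorems~\ref{th:cnr} and~\ref{th:large} show that the best guarantee over all $k$-local constraints tends to one if and only if $\eps\ln\Delta\to0$. For list-based mechanisms, this condition is necessary even in the simplest organ market.

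\begin{theorem}\label{th:kidney}
In pairwise kidney exchange with $n>\Delta$, no list-based strategyproof mechanism has a guarantee above $\Delta^{-\eps/4}$.
\end{theorem}

\begin{proof}
Let $\Delta$ agents accept only a swap with agent $1$, and let all remaining agents other than $1$ have empty lists. Let $Q(A)$ be the probability that agent $1$ trades when she lists a set $A$ of these swaps. If $|A|=d\ge2$, choose $t\in A$ with $p_A(t)\ge Q(A)/d$. Give her utility $1$ for $t$ and $1+\eps$ for the rest of $A$. Strategyproofness yields
\[
(1+\eps)Q(A\setminus\{t\})\le(1+\eps)Q(A)-\eps p_A(t),
\]
so $Q(A\setminus\{t\})\le e^{-\eps/(2d)}Q(A)$. Apply this for $d=\Delta,\dots,2$. Since $\sum_{d=2}^\Delta1/d\ge\frac12\ln\Delta$, we reach a singleton list with $Q\le\Delta^{-\eps/4}$. At this profile $\E|x|=Q\cdot\OPT$.
\end{proof}

\section{Conclusions}

Exact indifference is not needed for strategyproof and nearly optimal exchange under arbitrary constraints. For list-based mechanisms, $\eps$-consistency is the exact requirement. Near-optimality under all constraints is possible precisely when $\eps=o(1/(n\log\Delta))$. For $k$-local constraints with fixed $k\ge2$, the threshold is $\eps=o(1/\log\Delta)$.

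Two questions remain open. When $k$ grows, we know that $\eps k^2\ln\Delta\to0$ suffices for near-optimality and that $\eps k\ln\Delta\to0$ is necessary, but not which is the right condition. We also do not know whether asking for utilities can overcome Theorem~\ref{th:kidney} in pairwise kidney exchange.

\end{document}
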